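# Bisimulation-based Representations Stabilize Offline Policy Evaluation in Every Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline value function learning can diverge, and the choice of state-action features decides whether it does. Pavse et al. (2025) proved that least-squares policy evaluation (LSPE) is stable on features that reproduce their bisimulation kernel, KROPE, exactly. Such features exist only when the dimension is at least the number of distinct rewards. We remove this restriction and add an accuracy guarantee. For every finite Markov decision process, every covering data distribution and every dimension $d$, KROPE with a penalty on the feature norm has an equilibrium. At each equilibrium, ridge LSPE is a $\sqrt\gamma$-contraction, and its limit has mean squared Bellman error at most $170/((1-\gamma)(d+1)^2)$. The bound depends on neither the number of states nor the distribution shift. For $d+1\ge 1/(1-\gamma)$ it is tight up to a constant, and the classical alternative of truncating the kernel is worse by a factor of order $1/(1-\gamma)$ in the worst case. We also give guarantees for arbitrary encoders and along the training trajectory.

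## 1 Introduction

Offline policy evaluation estimates the value function of a target policy from transitions collected by other policies. The standard methods regress on bootstrapped targets, and with off-policy data their iterates can grow without bound (Baird, 1995; Tsitsiklis and Van Roy, 1997). One remedy is to learn features on which this cannot happen.

Pavse et al. (2025) took this route with kernel representations for offline policy evaluation (KROPE). Their kernel scores two state-action pairs as similar when their rewards and their successors are similar. Their main theorem says that if the inner products of the features equal this kernel, then the LSPE iteration matrix has spectral radius below one.

The hypothesis is demanding. When all rewards are distinct, it requires as many features as a lookup table (Proposition 1). This leaves the following question:

> ***What does a bisimulation-based representation guarantee when it has too few features to reproduce its kernel?***

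Write $H=1/(1-\gamma)$ for the effective horizon. Our contributions are these:

1. We give a stability and accuracy guarantee for arbitrary encoders, in terms of one number that we call the defect (Sections 3.1 and 3.2).
2. As our main result, we prove that penalized KROPE has equilibria in every dimension $d$, and that all of them yield stable evaluation with squared Bellman error $O(H/d^2)$ (Section 3.3).
3. We derive approximate linear Bellman completeness with no injectivity assumption on the rewards (Section 3.4).
4. We show that the penalized training iteration never diverges and that its averaged value estimate attains the same rate (Section 3.5).
5. We prove matching lower bounds, and show that truncating the kernel gives only $\Theta(H^2/d^2)$ (Section 4).

## 2 Background

This section fixes notation and reviews earlier work.

### 2.1 Problem Setup and Notation

Let $\mathcal X$ be a finite set of state-action pairs, $r:\mathcal X\to[-1,1]$ the reward, and $\gamma\in(0,1)$ the discount. Let $P$ be the transition matrix on $\mathcal X$ under the target policy $\pi_e$. The action-value function $q^{\pi_e}$ is the fixed point of $\mathcal Tq=r+\gamma Pq$.

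The data distribution is $\mu$. Under the coverage assumption of Pavse et al., every pair with $\pi_e(a|s)>0$ has positive mass. The support of $\mu$ is then closed under $P$, so we take it to be all of $\mathcal X$. The masses may be arbitrarily small.

Inner products, norms and adjoints refer to $L^2(\mu)$ for functions and to the Euclidean structure for weights. We identify a kernel $k$ with the operator $g\mapsto\sum_y k(\cdot,y)g(y)\mu(y)$. For self-adjoint $M$, we write $M_+$ for its positive part and $\sigma_1(M)\ge\sigma_2(M)\ge\cdots$ for its eigenvalues, with $\sigma_j=0$ for $j>|\mathcal X|$. For $M\succeq0$, we write $[M]_d$ for a truncation to $d$ leading eigenpairs.

An encoder $\phi:\mathcal X\to\mathbb R^d$ defines the map $\Phi\theta=\phi(\cdot)^\top\theta$. The operator $K=\Phi\Phi^*$ has kernel $\phi(x)^\top\phi(y)$. We write $\Pi$ for the orthogonal projection onto the range of $\Phi$.

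### 2.2 Least-Squares Policy Evaluation

LSPE (Nedić and Bertsekas, 2003) with ridge parameter $\lambda\ge0$ iterates

$$\theta\leftarrow(\Phi^*\Phi+\lambda I)^{\dagger}\,\Phi^*(r+\gamma P\Phi\theta),\tag{1}$$

where $\dagger$ is the pseudoinverse. We call the case $\lambda=0$ *plain LSPE*. The iteration is *stable* if it converges to the same limit $\hat\theta$ from every start, and we then write $\hat q=\Phi\hat\theta$.

We measure accuracy by the mean squared Bellman error $\mathrm{BE}(q)=\|\mathcal Tq-q\|^2$. It controls the mean squared value error. Indeed, $q^{\pi_e}-q=\sum_t\gamma^tP^t(\mathcal Tq-q)$, so Jensen's inequality gives

$$\|q^{\pi_e}-q\|^2\le C_\mu H^2\,\mathrm{BE}(q),\qquad C_\mu=\max_x\frac{(1-\gamma)\sum_t\gamma^t(\mu P^t)(x)}{\mu(x)}.\tag{2}$$

### 2.3 The KROPE Kernel

Let $\kappa(u,v)=1-|u-v|/2$, and let $R\succeq0$ be the operator with kernel $\kappa(r(x),r(y))$. The KROPE operator and its unique fixed point are

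$$\mathcal F(K)=R+\gamma PKP^*,\qquad K^\star=\sum_{t\ge0}\gamma^tP^tRP^{*t}.$$

The map $\mathcal F$ is affine and preserves the order $\preceq$. Its iterates converge to $K^\star$ from every start, and the kernel of $K^\star$ is at most $H$ everywhere.

Given a target encoder $\bar\Phi$, KROPE descends the loss

$$\mathcal L(\Phi;\bar\Phi)=\|\mathcal F(\bar\Phi\bar\Phi^*)-\Phi\Phi^*\|_F^2 .$$

This is the mean squared error over pairs drawn from $\mu\otimes\mu$. Sampling the successors adds a nonnegative term that does not depend on $\Phi$. We call an encoder *exact* if $K=\mathcal F(K)$. Exact encoders are the subject of the stability theorem of Pavse et al.

### 2.4 Related Works

**Stable Representations.** KROPE builds on the kernel of Castro et al. (2023). The proof of Pavse et al. (2025) bounds the spectral radius by $\sqrt\gamma$ for exact encoders. Ghosh and Bellemare (2020) show that Schur bases stabilize temporal-difference learning, but these bases ignore the reward. For reward-aware Krylov bases, their guarantee needs an approximate invariance condition involving the conditioning of the eigenvectors of $P$. Chang et al. (2022) learn approximately Bellman complete features, assuming that their class contains an exactly complete representation. Our main theorem needs no such structure in $P$.

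**Regularization and Reweighting.** A large enough ridge penalty restores convergence (Diddigi et al., 2019), but regularization can badly bias the answer (Manek and Kolter, 2022; Perdomo et al., 2022). We show that on suitable features a penalty of order $H/d^2$ always suffices. Van der Laan and Kallus (2026) obtain contraction by reweighting the regression with an occupancy ratio. We leave the data distribution unchanged.

**Model Reduction and Sketching.** In control terms, $K^\star$ is a reachability Gramian. That truncating Gramians preserves stability is classical (Pernebo and Silverman, 1982). Redmann and Pontes Duff (2021) analyze projection onto the dominant eigenspace, which is our baseline in Section 4.

Our shrinkage step is that of Frequent Directions (Liberty, 2013; Ghashami et al., 2016), and we borrow from its analysis the device of projecting out leading directions. Bachmayr and Schneider (2017) use soft thresholding in contractive low-rank iterations. For a fixed penalty, our equilibrium equation is a complementarity problem whose solvability was proved by Gowda and Parthasarathy (2000). The new part of our main theorem is the sharp bound on the shrinkage under dynamics that need not be contractive in $L^2(\mu)$.

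## 3 KROPE Representations of Limited Dimension

We first identify the quantity that controls LSPE, then bound it in every dimension, and finally turn to training. All proofs are in Appendix A.

### 3.1 The KROPE Defect

**Definition 1.** The *residual* of an encoder is $E=\mathcal F(K)-K$. Its *defect* is $\varepsilon(\Phi)=\max\{\sigma_1(E),0\}$.

The defect is the least $\varepsilon\ge0$ with $\mathcal F(K)\preceq K+\varepsilon I$. It is zero for exact encoders, and in general it is at most $\sqrt{\mathcal L(\Phi;\Phi)}$.

### 3.2 Stability of Inexact Representations

**Theorem 1.** *Let $\Phi$ be any encoder. In both cases below, the update (1) is a $\sqrt\gamma$-contraction in the Euclidean norm, and $\|\hat\theta\|^2\le2H$.*

- *(a) If $\lambda\ge\varepsilon(\Phi)$, then $\mathrm{BE}(\hat q)\le2\lambda$.*
- *(b) If $\lambda=0$ and $\Phi^*E\Phi\preceq0$, then $\mathrm{BE}(\hat q)\le2H\varepsilon(\Phi)$. If moreover $E\preceq\beta(I-\Pi)$ for some $\beta\ge0$, then $\mathrm{BE}(\hat q)\le2\beta$.*

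The proof treats $\Phi$ and $P\Phi$ as two arbitrary maps into $L^2(\mu)$. The theorem therefore also holds on a finite dataset without coverage, with $P\Phi$ replaced by the observed next features and the errors measured on that dataset.

The contraction in (b) comes from noticing that the argument of Pavse et al. needs the kernel equation only on the span of the features. This weaker condition holds whenever training comes to rest.

**Corollary 1.** *Let $\Phi=\Psi W$, where $\Psi$ is an arbitrary network and $W$ is a trainable linear layer. Suppose that $\nabla_W\mathcal L(\Phi;\bar\Phi)=0$ at $\bar\Phi=\Phi$. Then plain LSPE is a $\sqrt\gamma$-contraction, and $\mathrm{BE}(\hat q)\le2H\sqrt{\mathcal L(\Phi;\Phi)}$. The factor $\sqrt\gamma$ cannot be lowered.*

*The same holds when KROPE is added with positive weight to fitted Q-evaluation with a linear head $w$, provided that the semi-gradients in $W$ and $w$ both vanish.*

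### 3.3 Stability and Accuracy in Every Dimension

Theorem 1 is useful only if a few features can have a small defect. To arrange this, add the penalty $2\tau\,\mathbb E_\mu\|\phi\|^2=2\tau\operatorname{tr}K$ to the loss. For a target $M\succeq0$, the penalized loss equals $\|M-\tau I-K\|_F^2$ up to a constant. Its minimizer over $K\succeq0$ is $(M-\tau I)_+$. The smallest $\tau\ge0$ for which this has rank at most $d$ is $\sigma_{d+1}(M)$, so we set

$$\mathcal S_d(M)=\big(M-\sigma_{d+1}(M)I\big)_+ .$$

**Definition 2.** A $d$-dimensional encoder is a *penalized KROPE equilibrium* if $K=\mathcal S_d(\mathcal F(K))$.

An equilibrium is thus an encoder that minimizes the penalized loss when it serves as its own target. Define

$$\eta_d=\min\left\{\frac{85H}{(d+1)^2},\ \frac{2(1+\ln H)}{d+1}\right\}.$$

**Theorem 2 (main result).** *For every $P$, $r$, $\mu$, $\gamma$ and every $d\ge1$, a $d$-dimensional penalized KROPE equilibrium exists. Every such equilibrium satisfies $\varepsilon(\Phi)\le\eta_d$. For any $\lambda\in[\varepsilon(\Phi),\eta_d]$, LSPE on its features is a $\sqrt\gamma$-contraction, and*

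$$\mathrm{BE}(\hat q)\le2\eta_d\le\frac{170}{(1-\gamma)(d+1)^2}.$$

An exact encoder is an equilibrium with zero defect, so the choice $\lambda=0$ recovers the theorem of Pavse et al. The choice $\lambda=\eta_d$ works on every problem and needs no tuning.

The difficulty in the proof is that, off-policy, the map $K\mapsto\gamma PKP^*$ can multiply the trace by an arbitrarily large factor. The trace accounting used for Frequent Directions therefore fails. Instead, we expand each feature in terms of the rewards $t$ steps ahead and regard $t$ as an age. An encoder with $d$ features holds at most $d$ units of coefficient mass, which limits the age-weighted mass that it can discard per round. Counting age at removal in this way is the idea behind Little's law for queues (Little, 1961).

> **Takeaway #1: Exactness is unnecessary.** Penalized KROPE features give stable evaluation in every dimension. Squared Bellman error $\delta$ needs only $O(\sqrt{H/\delta})$ features, whatever the number of states or the distribution shift.

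### 3.4 Connection to Bellman Completeness

**Proposition 1.**

- *(a) For every encoder and every $\theta$ with $\|\theta\|^2\le2H$, there is a $\theta'$ with $\|\theta'\|^2\le2H$ and $\|\mathcal T(\Phi\theta)-\Phi\theta'\|^2\le2H\varepsilon(\Phi)$.*
- *(b) If $\Phi$ is exact, then its span is closed under $\mathcal T$. The iteration matrix of plain LSPE has spectral radius exactly $\gamma$, and $\hat q=q^{\pi_e}$. Moreover, $d$ is at least the number of distinct rewards.*

Part (a) is approximate linear Bellman completeness in the sense of Chang et al. (2022). With Theorem 2, it shows that every problem has such features, with squared error $O(H^2/d^2)$.

Pavse et al. prove completeness for the functions that are constant on KROPE classes, assuming that distinct classes have distinct rewards. Part (b) concerns the linear span, which is the class LSPE uses, and needs no such assumption. That an invariant span containing the reward gives the exact value is known from Parr et al. (2008).

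### 3.5 Learning Algorithm

The guarantee also holds during training, whether or not the encoder settles. Start from $\Phi_0=0$ and $\theta_0=0$, and write $K_n=\Phi_n\Phi_n^*$ and $q_n=\Phi_n\theta_n$. Round $n$ has two steps.

1. Set $\tau_n=\sigma_{d+1}(\mathcal F(K_n))$. Fit a $d$-dimensional encoder to the penalized loss, so that $K_{n+1}=\mathcal S_d(\mathcal F(K_n))$.
2. Take one ridge step on the new features: $\theta_{n+1}=(\Phi_{n+1}^*\Phi_{n+1}+\tau_nI)^\dagger\Phi_{n+1}^*\mathcal Tq_n$.

**Theorem 3.** *The following hold for all $n\ge0$ and $N\ge1$.*

- *(a) $\max_x\|\phi_n(x)\|^2\le H$ and $\|\theta_n\|^2\le2H$.*
- *(b) The average $\bar q=\frac1N\sum_{n<N}q_n$ satisfies $\sqrt{\mathrm{BE}(\bar q)}\le\sqrt{2\eta_d}+\sqrt2H/N$.*
- *(c) An encoder with kernel $[\frac1N\sum_{n<N}K_n]_d$ has defect at most $\eta_d+16H^2/(d+1)^2+H/N$.*

Part (c) supplies a single frozen encoder after finitely many rounds, to which Theorem 1(a) applies.

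## 4 Sharpness and Comparison with Truncation

The natural competitor keeps the leading eigenfunctions of the kernel and shrinks nothing.

**Proposition 2.** *We have $\sigma_{d+1}(K^\star)\le16H^2/(d+1)^2$. If $K=[K^\star]_d$, or if $K=[\mathcal F(K)]_d$, then plain LSPE is a $\sqrt\gamma$-contraction and $\mathrm{BE}(\hat q)\le2\sigma_{d+1}(K^\star)$.*

The second case covers the equilibria of unpenalized KROPE. The next theorem shows that the rate of Theorem 2 is sharp, and that the extra factor of $H$ for $[K^\star]_d$ is real.

**Theorem 4.** *Let $h=\min\{H,d+1\}$ and $c_0=10^{-5}$. For every $\gamma$ and $d$, each of the following holds on some finite problem with on-policy data.*

- *(a) Every $d$-dimensional encoder has $\varepsilon(\Phi)\ge c_0h/(d+1)^2$.*
- *(b) Every $d$-dimensional penalized equilibrium, with every $\lambda\ge\varepsilon(\Phi)$, has $\mathrm{BE}(\hat q)\ge c_0h/(d+1)^2$.*
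- *(c) Every function $q$ in the range of $[K^\star]_d$ has $\mathrm{BE}(q)\ge c_0h^2/(d+1)^2$.*

Penalized equilibria therefore have the optimal worst-case defect among all encoders. This holds up to a constant when $d+1\ge H$, and up to a factor $O(1+\ln H)$ otherwise. Part (c) applies to any method of fitting weights on the truncated features.

> **Takeaway #2: Shrinking beats truncating.** With about $H$ features, the best low-rank approximation of the KROPE kernel can have constant squared Bellman error. Penalized equilibria always achieve $O(1/H)$.

These lower bounds are specific to the reward kernel $\kappa$. A simpler kernel gives geometric decay.

**Corollary 2.** *Replace $R$ by $\frac12rr^*$. Then Theorems 1–3 and Proposition 2 remain true. In addition, $\mathrm{BE}(\hat q)\le H\gamma^d$ for plain LSPE on $[K^\star]_d$, and for LSPE with $\lambda=\varepsilon(\Phi)$ at every penalized equilibrium.*

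Here $[K^\star]_d$ consists of the principal components of the discounted Krylov sequence $(\gamma^{t/2}P^tr)_{t\ge0}$. These reward-aware features are stable for every $d$ and $\mu$, without the invariance condition that Ghosh and Bellemare (2020) use for the Krylov basis.

## 5 Limitations and Future Work

Theorem 1 applies to any network. Theorems 2 and 3, however, concern population losses minimized over all $d$-dimensional encoders. They do not cover sampling error or the optimization error of a restricted architecture, and we report no experiments. Corollary 1 does not cover weight decay. Passing from Bellman error to value error costs the coverage factor in (2).

We do not prove that the kernels $K_n$ converge. The optimal rate holds at equilibria and for the averaged value estimate, while our bound for the frozen encoder in Theorem 3(c) is weaker by a factor of order $H$. Computing a single encoder with defect $O(H/d^2)$ efficiently remains open.

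## 6 Conclusion

The stability of KROPE does not depend on reproducing its kernel. A one-sided bound on the kernel residual makes ridge LSPE contract and bounds its Bellman error. Penalizing the feature norm makes this bound small in every dimension and for every covering data distribution. Once the dimension reaches the horizon, no encoder has a better worst-case defect by more than a constant.

## References

- Bachmayr, M. and Schneider, R. (2017). Iterative methods based on soft thresholding of hierarchical tensors. *Found. Comput. Math.*
- Baird, L. (1995). Residual algorithms: Reinforcement learning with function approximation. *ICML*.
- Castro, P. S., Kastner, T., Panangaden, P. and Rowland, M. (2023). A kernel perspective on behavioural metrics for Markov decision processes. *TMLR*.
- Chang, J., Wang, K., Kallus, N. and Sun, W. (2022). Learning Bellman complete representations for offline policy evaluation. *ICML*.
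- Diddigi, R. B., Kamanchi, C. and Bhatnagar, S. (2019). A convergent off-policy temporal difference algorithm. arXiv:1911.05697.
- Douglas, R. G. (1966). On majorization, factorization, and range inclusion of operators on Hilbert space. *Proc. AMS*.
- Ghashami, M., Liberty, E., Phillips, J. M. and Woodruff, D. P. (2016). Frequent Directions: Simple and deterministic matrix sketching. *SIAM J. Comput.*
- Ghosh, D. and Bellemare, M. G. (2020). Representations for stable off-policy reinforcement learning. *ICML*.
- Gowda, M. S. and Parthasarathy, T. (2000). Complementarity forms of theorems of Lyapunov and Stein, and related results. *Linear Algebra Appl.* 320.
- Liberty, E. (2013). Simple and deterministic matrix sketching. *KDD*.
- Little, J. D. C. (1961). A proof for the queuing formula $L=\lambda W$. *Oper. Res.*
- Manek, G. and Kolter, J. Z. (2022). The pitfalls of regularization in off-policy TD learning. *NeurIPS*.
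- Nedić, A. and Bertsekas, D. P. (2003). Least squares policy evaluation algorithms with linear function approximation. *Discrete Event Dyn. Syst.*
- Parr, R., Li, L., Taylor, G., Painter-Wakefield, C. and Littman, M. (2008). An analysis of linear models, linear value-function approximation, and feature selection for reinforcement learning. *ICML*.
- Pavse, B. S., Chen, Y., Xie, Q. and Hanna, J. P. (2025). Stable offline value function learning with bisimulation-based representations. *ICML*. arXiv:2410.01643.
- Perdomo, J. C., Krishnamurthy, A., Bartlett, P. and Kakade, S. (2022). A complete characterization of linear estimators for offline policy evaluation. arXiv:2203.04236.
- Pernebo, L. and Silverman, L. (1982). Model reduction via balanced state space representations. *IEEE Trans. Automat. Control*.
- Redmann, M. and Pontes Duff, I. (2021). Full state approximation by Galerkin projection reduced order models for stochastic and bilinear systems. arXiv:2102.07534.
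- Tsitsiklis, J. N. and Van Roy, B. (1997). An analysis of temporal-difference learning with function approximation. *IEEE Trans. Automat. Control*.
- van der Laan, L. and Kallus, N. (2026). Fitted Q-evaluation without Bellman completeness via occupancy weighting. arXiv:2512.23805.

## A Theoretical Results

We prove three supporting lemmas, then the main results, and then the lower bounds. We use the factorization lemma of Douglas (1966): *if $BB^*\preceq ZZ^*$, then $B=ZC$ for some $C$ of operator norm at most one.* In particular, $yy^*\preceq cZZ^*$ implies $y=Za$ for some $a$ with $\|a\|^2\le c$.

### A.1 Supporting Results

**Lemma 1 (the reward kernel).**

- *(a) $rr^*\preceq2R$. The range of $R$ is the space of all functions of $r$.*
- *(b) For all integers $t,m\ge0$ there is a subspace $\mathcal V_{t,m}$ of dimension at most $m$ such that every orthogonal projection $Y$ vanishing on it satisfies $\operatorname{tr}(YP^tRP^{*t})\le1/(m+1)$.*

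*Proof.* (a) For $u,v\in[-1,1]$,

$$\kappa(u,v)=\tfrac12+\tfrac14\int_{-1}^1\operatorname{sgn}(u-z)\operatorname{sgn}(v-z)\,dz,\qquad u=\tfrac12\int_{-1}^1\operatorname{sgn}(u-z)\,dz.$$

Given $g$, put $G(z)=\mathbb E_\mu[g\operatorname{sgn}(r-z)]$. Then

$$\langle g,Rg\rangle=\tfrac12(\mathbb E_\mu g)^2+\tfrac14\int_{-1}^1G^2.\tag{3}$$

Hence $\langle g,r\rangle^2=(\frac12\int G)^2\le\frac12\int G^2\le2\langle g,Rg\rangle$. Also, (3) vanishes exactly when $\mathbb E_\mu[g\mathbf 1\{r=u\}]=0$ for every $u$. This identifies the null space of $R$, and so its range.

(b) The Fourier series of the triangular wave of period 4 gives

$$\kappa(u,v)=\tfrac12+\sum_{i\ge0}a_i\big(\cos\omega_iu\,\cos\omega_iv+\sin\omega_iu\,\sin\omega_iv\big),$$

where $\omega_i=(2i+1)\pi/2$, $a_i=4/(\pi^2(2i+1)^2)$ and $\sum_ia_i=\frac12$. So $P^tRP^{*t}$ is a sum of rank-one terms $gg^*$. One term has $g$ constant, with $\|g\|^2=\frac12$. The others come in pairs,

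$$g=\sqrt{a_i}\,P^t\cos(\omega_ir)\quad\text{and}\quad g=\sqrt{a_i}\,P^t\sin(\omega_ir).$$

By Jensen's inequality, the two squared norms in pair $i$ sum to at most $a_i$.

We let $\mathcal V_{t,m}$ be the span of at most $m$ of these functions. The trace is then at most the total squared norm of the others.

- For $m=0$, this total is at most $1$.
- For $m=1$, take the constant, leaving at most $\frac12$.
- For $m=2$, add the larger member of pair $0$, leaving at most $\frac12-\frac2{\pi^2}<\frac13$.
- For $m\in\{2j+1,2j+2\}$ with $j\ge1$, take the constant and the first $j$ pairs. Since $(2i+1)^2\ge4i(i+1)$, this leaves at most $\sum_{i\ge j}a_i\le\frac1{\pi^2j}\le\frac1{2j+3}$. ∎

**Lemma 2 (one regression step).** *Fix $\Phi$ and $\theta$. Let $(y,c)$ be either*

$$(r+\gamma P\Phi\theta,\ \ 2+\gamma\|\theta\|^2)\qquad\text{or}\qquad(\gamma P\Phi\theta,\ \ \gamma\|\theta\|^2).$$

*Then $yy^*\preceq c\,\mathcal F(K)$. Suppose also that $\mathcal F(K)\preceq\Phi'\Phi'^*+\lambda I$ for an encoder $\Phi'$ and some $\lambda\ge0$. Then $\theta'=(\Phi'^*\Phi'+\lambda I)^\dagger\Phi'^*y$ satisfies*

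$$\|\theta'\|^2\le c,\qquad\|y-\Phi'\theta'\|^2\le\lambda\,(c-\|\theta'\|^2).\tag{4}$$

*Proof.* For the first pair and any $g$, Lemma 1(a) and Cauchy–Schwarz give

$$|\langle g,y\rangle|\le\sqrt2\,\langle g,Rg\rangle^{1/2}+\sqrt\gamma\|\theta\|\cdot\sqrt\gamma\|(P\Phi)^*g\|\le\sqrt c\,\langle g,\mathcal F(K)g\rangle^{1/2}.$$

For the second pair, omit the first term.

Under the extra hypothesis, factorization gives $y=\Phi'a+\sqrt\lambda\,b$ with $\|a\|^2+\|b\|^2\le c$. If $\lambda>0$, then $\theta'$ minimizes $v\mapsto\|y-\Phi'v\|^2+\lambda\|v\|^2$. The value at $v=a$ is at most $\lambda c$, which gives (4). If $\lambda=0$, then $\theta'$ is the minimum-norm solution of $\Phi'v=y$, and (4) follows again. ∎

The next lemma is the core of Theorems 2 and 3.

**Lemma 3 (average shrinkage).** *Let $k=d+1$. For $n\ge0$, let $K_n\succeq0$ have rank at most $k$, let $\tau_n\ge0$, and let $V_n:\mathbb R^k\to L^2(\mu)$ be an isometry. Suppose that*

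$$K_{n+1}+\tau_nV_nV_n^*\preceq\mathcal F(K_n).\tag{5}$$

*Then $\limsup_N\frac1N\sum_{n<N}\tau_n\le\eta_d$. If $K_0=0$, then $\frac1N\sum_{n<N}\tau_n\le\eta_d$ for every $N$.*

*Proof.* **Step 1: expansion by age.** Write $K_n=\Phi_n\Phi_n^*$ with $k$ columns, and put $A=\sqrt\gamma P$ and $U=R^{1/2}$. By (5) and factorization,

$$\big[\Phi_{n+1},\ \sqrt{\tau_n}V_n\big]=\big[U,\ A\Phi_n\big]\begin{pmatrix}G_n&J_n\\L_n&B_n\end{pmatrix},$$

where the block matrix has norm at most one. So do its block rows and block columns. Set $X_{0,t}=0$ for all $t\ge0$, and define

$$X_{n+1,0}=G_n,\qquad X_{n+1,t+1}=X_{n,t}L_n,\qquad O_{n,0}=J_n,\qquad O_{n,t+1}=X_{n,t}B_n.$$

For each $n$, only finitely many of these are nonzero. By induction,

$$\Phi_n=\sum_tA^tUX_{n,t}+A^n\Phi_0L_0\cdots L_{n-1}.$$

Therefore

$$\sqrt{\tau_n}\,V_n=\sum_tA^tUO_{n,t}+Z_n,\qquad Z_n=A^{n+1}\Phi_0L_0\cdots L_{n-1}B_n.\tag{6}$$

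Since $P$ is stochastic, $\|Z_n\|_F\le\gamma^{(n+1)/2}\max_x\|\phi_0(x)\|$.

**Step 2: counting age.** The block columns give $G_n^*G_n+L_n^*L_n\preceq I_k$ and $J_n^*J_n+B_n^*B_n\preceq I_k$. By induction $\sum_tX_{n,t}^*X_{n,t}\preceq I_k$, and then $\sum_tO_{n,t}^*O_{n,t}\preceq I_k$. Taking traces,

$$\sum_t\|X_{n,t}\|_F^2\le k,\qquad\sum_t\|O_{n,t}\|_F^2\le k.$$

The block row $[L_n,B_n]$ gives

$$\|X_{n+1,t+1}\|_F^2+\|O_{n,t+1}\|_F^2\le\|X_{n,t}\|_F^2.$$

Multiply this by $t+1$ and sum over $t$. With $b_n=\sum_tt\|X_{n,t}\|_F^2$, we obtain

$$b_{n+1}+\sum_tt\|O_{n,t}\|_F^2\le b_n+k.$$

Put $\alpha_n=\sum_t(t+1)\|O_{n,t}\|_F^2$. Since $b_0=0$ and $b_N\ge0$, telescoping yields

$$\frac1N\sum_{n<N}\alpha_n\le2k.\tag{7}$$

**Step 3: removing leading directions.** Choose integers $m_t\ge0$ and a real number $\bar m$ with $\sum_tm_t\le\bar m<k$. Let $Y$ project onto the orthogonal complement of $\sum_t\mathcal V_{t,m_t}$. Since $I-Y$ has rank at most $\bar m$, we have $\operatorname{tr}(V_n^*YV_n)\ge k-\bar m$. By Lemma 1(b), $\|YA^tU\|_F^2\le\gamma^t/(m_t+1)$.

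Multiply (6) by $V_n^*Y$, take the trace, and apply Cauchy–Schwarz twice:

$$(k-\bar m)\sqrt{\tau_n}\le\sum_t\|YA^tU\|_F\|O_{n,t}\|_F+\sqrt k\|Z_n\|_F\le\sqrt{\Gamma\alpha_n}+\sqrt k\|Z_n\|_F,$$

where

$$\Gamma=\sum_t\frac{\gamma^t}{(t+1)(m_t+1)}.$$

If $K_0=0$, then $Z_n=0$, and (7) gives

$$\frac1N\sum_{n<N}\tau_n\le\frac{2k\Gamma}{(k-\bar m)^2}.\tag{8}$$

In general $\sum_n\|Z_n\|_F^2<\infty$, so Minkowski's inequality gives the same bound for the limit superior.

**Step 4: choosing the $m_t$.** First take all $m_t=0$ and $\bar m=0$. Then $\Gamma\le1+\sum_{t\ge1}\gamma^t/t=1+\ln H$, so the right side of (8) is at most $2(1+\ln H)/k$.

Next put $w_t=\gamma^{t/2}/\sqrt{t+1}$ and $\Omega=\sum_tw_t$. Take $\bar m=k/3$ and $m_t=\lfloor\bar m w_t/\Omega\rfloor$. Then

$$\Gamma=\sum_t\frac{w_t^2}{m_t+1}\le\frac{\Omega^2}{\bar m},$$

so the right side of (8) is at most $27\Omega^2/(2k^2)$. Wallis's inequality $\binom{2t}t4^{-t}\ge(\pi(t+1))^{-1/2}$ gives

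$$\Omega\le\sqrt\pi\sum_t\binom{2t}t4^{-t}\gamma^{t/2}=\sqrt{\frac\pi{1-\sqrt\gamma}}\le\sqrt{2\pi H}.$$

The bound is thus at most $27\pi H/k^2\le85H/k^2$. ∎

### A.2 Main Results

**Proof of Theorem 1.** (a) Apply Lemma 2 with $\Phi'=\Phi$. The second pair shows that the linear part of (1) has norm at most $\sqrt\gamma$. At the fixed point, the first pair has $y=\mathcal T\hat q$ and $\theta'=\theta=\hat\theta$. So (4) gives $\|\hat\theta\|^2\le2+\gamma\|\hat\theta\|^2$, that is, $\|\hat\theta\|^2\le2H$. It also gives

$$\mathrm{BE}(\hat q)\le\lambda\big(2-(1-\gamma)\|\hat\theta\|^2\big)\le2\lambda.$$

(b) The hypothesis says that $\Pi\mathcal F(K)\Pi\preceq K$. For either pair in Lemma 2, it follows that $(\Pi y)(\Pi y)^*\preceq cK$. By factorization, the minimum-norm solution $\theta'$ of $\Phi\theta'=\Pi y$ has $\|\theta'\|^2\le c$. The contraction and the bound on $\hat\theta$ follow as in (a).

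At the fixed point, $c\le2+2\gamma H=2H$, and $\delta=\mathcal T\hat q-\hat q$ equals $(I-\Pi)y$. Since $K\delta=0$,

$$\|\delta\|^4=\langle\delta,y\rangle^2\le c\,\langle\delta,E\delta\rangle\le2H\varepsilon(\Phi)\|\delta\|^2.$$

If $E\preceq\beta(I-\Pi)$, factorization gives $y=\Phi a+\sqrt\beta(I-\Pi)b$ with $\|a\|^2+\|b\|^2\le c$. Then $\|\hat\theta\|\le\|a\|$, and so $\|\delta\|^2\le\beta(c-\|\hat\theta\|^2)\le2\beta$. ∎

**Proof of Corollary 1.** The semi-gradient in $W$ is $-4\Psi^*E\Phi$. Setting it to zero and multiplying by $W^\top$ gives $\Phi^*E\Phi=0$, so Theorem 1(b) applies.

Now let the total loss be $\alpha\mathcal L+\|\mathcal T\bar q-\Phi w\|^2$ with $\alpha>0$ and target $\bar q=\Phi w$. Put $\delta=\mathcal T\bar q-\Phi w$. The stationarity conditions are

$$\Phi^*\delta=0,\qquad4\alpha\Psi^*E\Phi+2(\Psi^*\delta)w^\top=0.$$

Multiplying the second by $W^\top$ again gives $\Phi^*E\Phi=0$.

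For sharpness, take two states with transitions $x\to y\to y$ and zero reward. Let $\psi=(1,b)$ with $0<b<\gamma^{-1/2}$, and let $\Phi=W\psi$ with $W$ scalar. As $\mu(y)\to0$, the ratio $a=\langle\psi,P\psi\rangle/\|\psi\|^2$ tends to $b$. Once $\gamma a^2<1$, the quantity

$$\langle\psi,E\psi\rangle=(\mathbb E_\mu\psi)^2-W^2\|\psi\|^4(1-\gamma a^2)$$

vanishes at some $W>0$, which is therefore stationary. The LSPE multiplier is $\gamma a$, and it can be made arbitrarily close to $\sqrt\gamma$. ∎

**Proof of Theorem 2.** Let $M\succeq0$ and $\tau=\sigma_{d+1}(M)$. The operator $M-\mathcal S_d(M)$ has eigenvalues $\min\{\sigma_j(M),\tau\}$. Hence

$$0\preceq\mathcal S_d(M)\preceq M\preceq\mathcal S_d(M)+\tau I.\tag{9}$$

If $d<|\mathcal X|$ and the columns of $V$ are $d+1$ leading orthonormal eigenvectors of $M$, then also

$$\mathcal S_d(M)+\tau VV^*\preceq M.\tag{10}$$

The map $K\mapsto\mathcal S_d(\mathcal F(K))$ is continuous. By (9) and the monotonicity of $\mathcal F$, it maps the compact convex set $\{K:0\preceq K\preceq K^\star\}$ into itself. Brouwer's theorem gives a fixed point. This fixed point has rank at most $d$, so it is the kernel of an equilibrium.

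Now let $K$ be the kernel of any equilibrium, and put $\tau=\sigma_{d+1}(\mathcal F(K))$. By (9), $\varepsilon(\Phi)\le\tau$. If $d\ge|\mathcal X|$, then $\tau=0$. Otherwise, (10) shows that the constant sequences $K_n=K$ and $\tau_n=\tau$ satisfy (5), and Lemma 3 gives $\tau\le\eta_d$. Theorem 1(a) completes the proof. ∎

**Proof of Proposition 1.** (a) Apply (4) to the first pair with $\Phi'=\Phi$ and $\lambda=\varepsilon(\Phi)$. Here $c\le2+2\gamma H=2H$.

(b) If $K=R+\gamma PKP^*$, then the range of $\Phi$ contains the ranges of $R$ and of $P\Phi$. So it is invariant under $P$, and by Lemma 1(a) it contains every function of $r$. This proves the dimension bound and closure under $\mathcal T$.

Plain LSPE is then exact value iteration, so $\hat q=q^{\pi_e}$. The nonzero eigenvalues of its iteration matrix are those of $\gamma P$ restricted to the range of $\Phi$. They have modulus at most $\gamma$, and the constant function has eigenvalue $\gamma$. ∎

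**Proof of Proposition 2.** For the eigenvalue bound we may assume $d<|\mathcal X|$. Put $\bar m=(d+1)/2$ and $m_t=\lfloor\bar m(1-\sqrt\gamma)\gamma^{t/2}\rfloor$, and define $Y$ as in Step 3 of Lemma 3. The operator $K^\star$ dominates $\sigma_{d+1}(K^\star)$ times a projection of rank $d+1$. Hence

$$(d+1-\bar m)\,\sigma_{d+1}(K^\star)\le\operatorname{tr}(YK^\star)\le\sum_t\frac{\gamma^t}{m_t+1}\le\frac1{\bar m(1-\sqrt\gamma)^2}\le\frac{4H^2}{\bar m},$$

which is the stated bound.

If $K=[K^\star]_d$, then $\mathcal F(K)\preceq K^\star\preceq K+\sigma_{d+1}(K^\star)(I-\Pi)$.

If $K=[\mathcal F(K)]_d$, then $K\preceq\mathcal F(K)$, and iterating $\mathcal F$ gives $\mathcal F(K)\preceq K^\star$. So $E\preceq\sigma_{d+1}(\mathcal F(K))(I-\Pi)\preceq\sigma_{d+1}(K^\star)(I-\Pi)$.

In both cases, Theorem 1(b) applies with $\beta=\sigma_{d+1}(K^\star)$. ∎

**Proof of Theorem 3.** (a) By (9) and induction, $K_n\preceq K^\star$. Comparing the diagonals of the kernels gives $\|\phi_n(x)\|^2\le H$. Also by (9), $\mathcal F(K_n)\preceq K_{n+1}+\tau_nI$. Lemma 2 therefore gives

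$$e_n:=2+\gamma\|\theta_n\|^2-\|\theta_{n+1}\|^2\ge0,\qquad\|\mathcal Tq_n-q_{n+1}\|^2\le\tau_ne_n.$$

The first inequality yields $\|\theta_n\|^2\le2H$ by induction.

(b) By (10) and Lemma 3, $\frac1N\sum_{n<N}\tau_n\le\eta_d$. (If $d\ge|\mathcal X|$, every $\tau_n$ is zero.) Since $\theta_0=0$, telescoping gives $\sum_{n<N}e_n\le2N$. As $\mathcal T$ is affine and $q_0=0$,

$$\mathcal T\bar q-\bar q=\frac1N\sum_{n<N}(\mathcal Tq_n-q_{n+1})+\frac{q_N}N.$$

By Cauchy–Schwarz, the first term has norm at most $\frac1N\sum_{n<N}\sqrt{\tau_ne_n}\le\sqrt{2\eta_d}$. By (a), $\|q_N\|\le\sqrt2H$.

(c) Let $\bar K=\frac1N\sum_{n<N}K_n$, so that $\bar K\preceq K^\star$. We have $K_N\preceq HI$ because $\operatorname{tr}K_N\le H$. Since $\mathcal F$ is affine and monotone,

$$\mathcal F([\bar K]_d)\preceq\mathcal F(\bar K)\preceq\bar K+\frac{K_N}N+\eta_dI\preceq[\bar K]_d+\Big(\sigma_{d+1}(K^\star)+\frac HN+\eta_d\Big)I.$$

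Now apply Proposition 2. ∎

**Proof of Corollary 2.** The proofs of Theorems 1–3 and Proposition 2 use three properties of $R\succeq0$: the inequality $rr^*\preceq2R$, Lemma 1(b), and the bound of one on its kernel. The operator $\frac12rr^*$ has all three, the second because it is dominated by the original $R$.

The first $d$ terms of the new series for $K^\star$ have total rank at most $d$. The remaining terms have total trace at most $H\gamma^d/2$. Hence $\sigma_{d+1}(K^\star)\le H\gamma^d/2$, and Proposition 2 gives the claim for $[K^\star]_d$.

At an equilibrium, $K\preceq\mathcal F(K)$, and so $\mathcal F(K)\preceq K^\star$. Thus $\varepsilon(\Phi)\le\sigma_{d+1}(\mathcal F(K))\le H\gamma^d/2$, and Theorem 1(a) applies. ∎

### A.3 Lower Bounds

**Proof of Theorem 4.** Put

$$T=\lfloor h\rfloor,\qquad m=\Big\lceil\frac{d+1}T\Big\rceil,\qquad s=\frac1{8e\,m(m+1)}.$$

Then $T\ge h/2$, $m\le2(d+1)/T$ and $m+1\le3(d+1)/T$. It follows that

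$$\frac sT\ge\frac h{96e\,(d+1)^2},\qquad s\ge\frac{h^2}{192e\,(d+1)^2}.\tag{11}$$

**The problem.** Fix $p\in(0,s]$, to be chosen below. Let $\nu$ put mass $p/2$ on each of $\pm1$, and mass $w=(1-p)/(m+1)$ on each grid point $-\frac12+\frac im$ for $0\le i\le m$.

There is one action. A state is a sequence $u=(u_0,\dots,u_{T-1})$ of points in the support of $\nu$, and its reward is $u_0$. A transition deletes $u_0$ and appends a fresh draw from $\nu$. The data distribution $\mu=\nu^{\otimes T}$ is stationary, so $\|P\|\le1$. For $t<T$, the operator $P^tRP^{*t}$ has kernel $\kappa(u_t,v_t)$.

**A large subspace.** Let $\mathcal G$ consist of the functions $g=\sum_{t<T}g_t(u_t)$ in which each $g_t$ vanishes at $\pm1$ and sums to zero over the grid. The summands are orthogonal, $\mathbb E_\mu[g\mid u_t]=g_t(u_t)$, and $\dim\mathcal G=mT\ge d+1$.

Fix $t<T$, and let $S_j$ be the sum of the first $j$ grid values of $g_t$. Then $S_0=S_{m+1}=0$, and

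$$\|g_t\|^2=w\sum_{j=0}^m(S_{j+1}-S_j)^2\le4w\sum_{j=1}^mS_j^2.$$

Apply (3) with $u_t$ in place of $r$. The function $G$ equals $-2wS_j$ on the $j$th gap of the grid, which has length $1/m$, and it vanishes for $|z|>\frac12$. Hence

$$\langle g,P^tRP^{*t}g\rangle=\frac{w^2}m\sum_jS_j^2\ge\frac w{4m}\|g_t\|^2\ge\frac{\|g_t\|^2}{8m(m+1)}.$$

For $t<T$ we have $\gamma^t\ge(1-1/H)^{H-1}\ge1/e$. Therefore

$$\sum_{t<T}\gamma^t\langle g,P^tRP^{*t}g\rangle\ge s\|g\|^2\qquad\text{for all }g\in\mathcal G.\tag{12}$$

**Part (a).** Conjugate $R+\gamma PKP^*\preceq K+\varepsilon(\Phi)I$ by $\gamma^{t/2}P^t$ and sum over $t<T$. The terms in $K$ telescope, and $\|P\|\le1$, so

$$\sum_{t<T}\gamma^tP^tRP^{*t}\preceq K+T\varepsilon(\Phi)I.$$

Some nonzero $g\in\mathcal G$ has $\Phi^*g=0$. By (12), $\varepsilon(\Phi)\ge s/T$ for every choice of $p$, and (11) proves (a).

**A test function.** Define

$$\ell(u)=\frac2p\big(\mathbf 1\{u_0=1\}-\mathbf 1\{u_0=-1\}\big)-\frac1w\big(\mathbf 1\{u_0=\tfrac12\}-\mathbf 1\{u_0=-\tfrac12\}\big).$$

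Then $\langle\ell,r\rangle=1$ and $\|\ell\|^2=4/p+2/w\le8/p$.

The difference $\kappa(v,a)-\kappa(v,-a)$ is $v$ clipped to $[-a,a]$. So $R\ell$ equals $\pm\frac12$ where $u_0=\pm1$ and is zero elsewhere, which gives $\|R\ell\|=\sqrt p/2$.

Finally, no function $Pf$ depends on $u_0$. Thus $P^*$ annihilates every odd function of $u_0$, including $\ell$.

**Part (b).** Take $p=s/T$, so that $\lambda\ge\varepsilon(\Phi)\ge p$ by part (a). At an equilibrium, $K$ commutes with $\mathcal F(K)$ and $0\preceq K\preceq\mathcal F(K)$. Hence

$$\|K\ell\|\le\|\mathcal F(K)\ell\|=\|R\ell\|=\sqrt p/2.$$

Let $\delta=\mathcal T\hat q-\hat q$. The fixed point of (1) satisfies $\lambda\hat\theta=\Phi^*\delta$, so $\hat q=K\delta/\lambda$. Then

$$1=\langle\ell,\mathcal T\hat q\rangle=\langle\ell,\delta\rangle+\frac{\langle K\ell,\delta\rangle}\lambda\le\frac{\sqrt8+\frac12}{\sqrt p}\,\|\delta\|.$$

Thus $\mathrm{BE}(\hat q)\ge p/12$, and (11) proves (b).

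**Part (c).** Take $p=s/2$. By (12) and the Courant–Fischer theorem, $\sigma_d(K^\star)\ge s$.

By symmetry, $R$ preserves the space of odd functions of $u_0$. Since $P^*$ vanishes on this space, $K^\star$ agrees with $R$ there. Within it, let $Q$ be the spectral projection of $R$ for the eigenvalues that are at least $s$, and put $\psi=r-Qr$.

The function $\psi$ is a sum of eigenvectors of $K^\star$ with eigenvalues below $s$. It is therefore orthogonal to the range of $[K^\star]_d$. For every $q$ in that range,

$$\langle\psi,\mathcal Tq-q\rangle=\langle\psi,r\rangle=\|\psi\|^2,\qquad\text{so}\qquad\mathrm{BE}(q)\ge\|\psi\|^2.$$

It remains to bound $\|\psi\|$ from below. Choose $g$ in the range of $Q$ with $Rg=Qr$. By Lemma 1(a),

$$\langle g,Rg\rangle^2=\langle g,r\rangle^2\le2\langle g,Rg\rangle.$$

Hence $s\|g\|^2\le\langle g,Rg\rangle\le2$, and

$$\langle\ell,Qr\rangle=\langle R\ell,g\rangle\le\frac{\sqrt p}2\sqrt{\frac2s}=\frac12.$$

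So $\langle\ell,\psi\rangle\ge\frac12$, which gives $\|\psi\|^2\ge1/(4\|\ell\|^2)\ge p/32=s/64$. Since $64\cdot192e<10^5$, (11) proves (c). ∎
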